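# On Finite Inference Systems for Information Inequalities: The Price of Soundness for Saturated Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence (CI) implication problem has a finite inference system that is complete for general CI statements and sound for saturated ones. The corresponding question is settled here for linear inequalities between conditional mutual informations of $n$ discrete variables. It is shown that (1) a system of two linear rules is sound for saturated CI statements and derives every valid inequality up to a factor $3^{n-2}$, (2) every system of linear rules that is sound for saturated CI statements, and whose rules mention at most $n/100$ sets each, loses a factor $2^{\Omega(n)}$, and (3) for every $k$, deciding whether a polymatroid is a limit of entropy functions reduces to the case of $k$-alternating polymatroids. In particular, no finite system of linear rules is both complete and sound for saturated statements. The lower bound comes from a new family of non-Shannon inequalities. Finally, a function on 18 variables refutes Harremoës's conjecture that every polymatroid satisfying the Ingleton and strong union inequalities is entropic.

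## 1 Introduction

Probabilistic reasoning depends both on which variables are conditionally independent and on how strongly the others are dependent. The first kind of knowledge leads to the *CI implication problem*. This problem has no finite sound and complete system of rules (Studený [18]), and it is undecidable (Li [9]; Kühne and Yashfe [8]). Niepert, Van Gucht, and Gyssens [16] showed that a finite system exists once soundness is relaxed. Their system $\mathcal A$ adds *strong union* and *strong contraction* to the semi-graphoid rules. It derives every valid implication, and it makes no errors on saturated statements. Whatever it fails to derive is therefore false.

The second kind of knowledge leads to *information inequalities*, which include the approximate CI implications of Kenig and Suciu [6]. Harremoës [5], motivated by system $\mathcal A$, conjectured that a polymatroid is entropic whenever it satisfies the inequalities that correspond to strong contraction and strong union. This would give a finite complete system for all information inequalities. The known non-axiomatizability results do not exclude such a system, because they concern sound rules (Matúš [12, 13]; for subspace arrangements, Kinser [7]). For example, the infinitely many independent inequalities on four variables all follow from the basic inequalities and Ingleton's unsound one (Hammer et al. [4]). Polymatroids that obey all valid inequalities on a bounded number of variables have been used to show the limits of such inequalities in secret sharing (Beimel and Orlov [1]; Martín, Padró, and Yang [11]). That work does not show those polymatroids to be non-entropic.

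We refute the conjecture and prove that no finite set of further linear rules can repair it while keeping soundness for saturated statements. The failure is also large. Among such systems, the least factor up to which all valid inequalities on $n$ variables can be derived is $2^{\Theta(n)}$, and it remains exponential when the rules may mention $n/100$ sets (Theorems 4.1 and 7.3). The lower bound is witnessed by a polymatroid in which any $n/100$ groups of variables have the joint entropies of a genuine distribution, although no distribution matches all of its conditional mutual informations within a factor $2^{o(n)}$. We then show that every polymatroid can be encoded in one with this local property, for any fixed number of groups, without changing whether it is a limit of entropy functions (Theorem 8.2).

The proofs use the densities of [16], which are essentially the atoms of the I-measure (Yeung [20]). A rule on $k$ sets can detect a negative density only through sums over large intervals of the subset lattice. We hide negative densities in these sums behind large positive ones, called *masks*. Stable CI statements, that is, statements that persist under further conditioning, then force the masks to be removable from any genuine distribution. The removal step uses the copy construction of Zhang and Yeung [22] and adapts the extraction of information common to three variables (Makarychev et al. [10]). The view of a locally nonnegative density as a pseudo-distribution is borrowed from the hierarchy of Sherali and Adams [17].

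## 2 Information Inequalities and System $\mathcal Q$

We fix a set $S$ of $n\ge2$ variables, write unions by juxtaposition, and identify a variable with its singleton. A *set function* is a map $h:2^S\to\mathbf R$ with $h(\emptyset)=0$. For arbitrary $A,B,C\subseteq S$, let
$$h(A,B|C)=h(AC)+h(BC)-h(ABC)-h(C).$$
If all these numbers are nonnegative, $h$ is a *polymatroid*. The joint entropies, in bits, of finite-valued random variables form an *entropy function*, and then $h(A,B|C)$ is a conditional mutual information. Limits of entropy functions are called *almost entropic*. They form a convex cone of polymatroids (Zhang and Yeung [21]).

A *CI statement* is an expression $\sigma=I(A,B|C)$ with $A,B,C$ pairwise disjoint. It is *saturated* if $ABC=S$. We write $h(\sigma)=h(A,B|C)$ and say that $h$ *satisfies* $\sigma$ if $h(\sigma)=0$. An implication $\mathcal C\to\sigma$ is *valid* if every entropy function that satisfies the statements in $\mathcal C$ satisfies $\sigma$.

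**Definition 2.1.** An *information inequality* is an expression $\ell\le\rho$, where $\ell$ and $\rho$ are linear combinations of CI statements with nonnegative coefficients. A set function $h$ *satisfies* it if $\ell(h)\le\rho(h)$. It is *valid* if every entropy function satisfies it.

These are the *balanced* inequalities, to which all linear entropy inequalities reduce (Chan [2]).

**Definition 2.2.** A *rule of arity $k$* is an information inequality, valid or not, over $k$ placeholders. Its *instances* arise by substituting pairwise disjoint, possibly empty, subsets of $S$ for the placeholders. An *inference system* is a set of rules. A *model* is a set function that satisfies all instances of the rules. The system *entails* an inequality or an implication if this holds in all models.

By Farkas' lemma, a finite system entails $\ell\le\rho$ exactly when the linear form $\rho-\ell$ is a nonnegative combination of instances. Identities such as symmetry and the chain rule are built in.

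**Definition 2.3.** Let $\lambda\ge1$. A system is *$\lambda$-complete* over $S$ if it entails $\ell\le\lambda\rho$ for every valid inequality $\ell\le\rho$. It is *complete* if it is $1$-complete over every $S$. It is *sound for saturated CI statements* over $S$ if every implication between saturated statements that it entails is valid.

| | |
|---|---|
| $0\le I(A,B\mid C)$ | **Nonnegativity** |
| $I(A,B\mid CD)\le I(A,B\mid C)$ | **Strong union** |
| $I(D,E\mid C)\le I(A,B\mid C)+I(D,E\mid AC)+I(D,E\mid BC)$ | **Ingleton** |

Figure 1: Three rules. The first two form system $\mathcal Q$.

Setting the right-hand sides of the last two rules in Figure 1 to zero gives the strong union and strong contraction rules of $\mathcal A$.

## 3 Lattice-Theoretic Framework

This section expresses CI statements as sums over the subset lattice. It then identifies the functions that rules of bounded arity cannot distinguish from nonnegative densities.

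### 3.1 Weights and Kronecker Functions

For nonempty $T\subseteq S$, the *Kronecker function* $K_T$ has $K_T(A)=1$ if $A$ meets $T$, and $K_T(A)=0$ otherwise. It is the entropy function of one fair bit shared by the variables in $T$. Every nonnegative combination of Kronecker functions is an entropy function, since the shared variables may be independent and may have any entropy.

By Möbius inversion, each set function has a unique expansion
$$h=\sum_{T\ne\emptyset}\mu_h(T)K_T,\qquad \mu_h(T)=-\sum_{W\subseteq T}(-1)^{|T-W|}h(S-W).$$
We call $\mu_h(T)$ the *weight* of $T$ and put $\|h\|=\sum_T|\mu_h(T)|$. The formula gives $\|h\|\le3^n\max_A|h(A)|$. For an entropy function and $|T|\ge2$, the weight of $T$ is the density of the multi-information function at $S-T$ in the sense of [16].

Evaluating $K_T(A,B|C)$ shows that
$$h(A,B|C)=\sum\{\mu_h(T)\mid T\text{ meets }A\text{ and }B\text{ and avoids }C\}.\tag{1}$$
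We write $[J,W]=\{T\mid J\subseteq T\subseteq W\}$. For distinct variables $u,v$, equation (1) says that $h(u,v|S-W)$ is the total weight of $[uv,W]$. Inverting this gives
$$\mu_h(T)=\sum_{W\in[uv,T]}(-1)^{|T-W|}\,h(u,v|S-W)\qquad(u,v\in T).\tag{2}$$

### 3.2 Alternating Functions and Rules of Bounded Arity

The following notion goes back to Choquet [3].

**Definition 3.1.** A set function is *$k$-alternating* if every interval $[J,W]$ with $1\le|J|\le k$ has nonnegative total weight.

**Lemma 3.2.** *Let $h$ be $k$-alternating, let $1\le j\le k$, and let $A_1,\dots,A_j,C\subseteq S$. The sets that meet every $A_i$ and avoid $C$ have nonnegative total weight.*

*Proof.* Order $S$ linearly, and classify these sets $T$ by the first element of $T\cap A_i$ for each $i$. Each nonempty class is an interval whose bottom consists of those at most $j$ elements. □

**Proposition 3.3.** *Let $h$ be $k$-alternating.*

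*(1) If all Kronecker functions satisfy an instance of a rule of arity at most $k$, then so does $h$.*

*(2) If $k\ge2$, then $h$ is a polymatroid. If $k\ge3$, it satisfies the inequalities of Figure 1 for arbitrary, possibly overlapping, sets.*

*Proof.* (1) Let the instance be $\ell\le\rho$, with sets $A_1,\dots,A_j$. The nonnegative number $(\rho-\ell)(K_T)$ depends only on which of the $A_i$ are met by $T$, and it is zero if none is met. Group the sets $T$ accordingly. By Lemma 3.2, every other group has nonnegative total weight, so $(\rho-\ell)(h)\ge0$.

(2) Nonnegativity and strong union follow from (1) in Section 3.1 and Lemma 3.2. For Ingleton's inequality, consider a set $T$ that avoids $C$, and let $\chi_A$ indicate that $T$ meets $A$. The coefficient of $\mu_h(T)$ in the right side minus the left side is
$$\chi_A\chi_B(1-\chi_D)+\chi_A\chi_B\chi_D(1-\chi_E)+\chi_D\chi_E(1-\chi_A)(1-\chi_B).$$
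Lemma 3.2 applies to each of the three terms. □

The grouping in part (1) also shows that any $k$ groups of variables of a $k$-alternating function have the joint entropies of a genuine distribution.

## 4 System $\mathcal Q$ - Completeness up to an Exponential Factor

We first give the quantitative form of the completeness theorem for $\mathcal A$.

**Theorem 4.1.** *System $\mathcal Q$ is sound for saturated CI statements and $3^{n-2}$-complete.*

*Proof.* All Kronecker functions are models. Hence, if $\mathcal Q$ entails $\mathcal C\to\sigma$, every set that occurs in the sum (1) for $\sigma$ occurs in the sum for some member of $\mathcal C$. This is the semi-lattice inclusion of [16], which implies validity for saturated statements by Theorems 3.8 and 7.2 of that paper.

Let $h$ be a model. Each value $h(u,v|S-W)$ in (2) lies between $0$ and $h(u,v|S-T)$, so $|\mu_h(T)|\le2^{|T|-2}h(u,v|S-T)$. Let $h^+$ be the entropy function obtained by deleting the negative weights of $h$. Using strong union once more,
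$$h(u,v|C)\le h^+(u,v|C)\le\sum_{T\in[uv,S-C]}2^{|T|-2}h(u,v|C)\le3^{n-2}h(u,v|C).$$
By the chain rule, $h(\sigma)\le h^+(\sigma)\le3^{n-2}h(\sigma)$ for every CI statement $\sigma$. If $\ell\le\rho$ is valid, then $\ell(h)\le\ell(h^+)\le\rho(h^+)\le3^{n-2}\rho(h)$. □

Since $h$ and $h^+$ satisfy the same CI statements, $\mathcal Q$ also entails every valid CI implication.

## 5 Saturated CI Statements - The Kronecker Property

We now show that soundness for saturated statements forces a system to admit all Kronecker functions. The argument is that of Proposition 8.2 in [16].

**Proposition 5.1.** *If a system entails nonnegativity and is sound for saturated CI statements over $S$, then every Kronecker function on $S$ is a model.*

*Proof.* The functions $K_T$ with $|T|=1$ vanish on all CI statements, so let $|T|\ge2$. Let $\mathcal C$ consist of the saturated statements satisfied by $K_T$, and let $\sigma=I(u,T-u|S-T)$ for some $u\in T$. The implication $\mathcal C\to\sigma$ is not valid. Hence some model $h$ satisfies $\mathcal C$ and has $h(\sigma)>0$.

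Consider $T'\ne T$ with $|T'|\ge2$. There is a partition of $T'$ into nonempty sets $A,B$ with $I(A,B|S-T')\in\mathcal C$. Indeed, any partition works if $T\not\subseteq T'$, and $A=T$ works otherwise. Choose $u'\in A$ and $v'\in B$. For each $W\in[u'v',T']$, the chain rule writes $h(A,B|S-T')$ as a sum of nonnegative terms, one of which is $h(u',v'|S-W)$. All these terms vanish, so $\mu_h(T')=0$ by (2).

Thus $h$ agrees with $h(\sigma)K_T$ on all CI statements, and $K_T$ is a model. □

**Remark 5.2.** Some soundness requirement is needed for a lower bound. Add the reverse of strong union to $\mathcal Q$. By (2), the models then have nonnegative weights on pairs and no weight on larger sets. This finite system is complete, but it rules out every interaction of three or more variables.

## 6 Stable CI Statements - Removal of Masks

This section contains the main tool. In the presence of certain stable statements, a prescribed part of the weights can be deleted from an entropy function, and the result is still almost entropic.

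### 6.1 Blocks and Masks

**Definition 6.1.** Let $S$ be the disjoint union of a *core* $N$ and *blocks* $B_i=\{a_i,b_i,c_i,d_i\}$ for $i\in[m]=\{1,\dots,m\}$. The *simple patterns* of $B_i$ are $a_id_i$, $b_i$, and $c_i$. Its *mask* is $a_ib_ic_i$.

A set $T$ is *admissible* if each $T\cap B_i$ is empty, a simple pattern, or the mask. An admissible set is *masked* if one of these intersections is a mask, and *plain* otherwise. We write $\beta(T)=\{i\mid T\cap B_i\ne\emptyset\}$.

The *defect* $\delta(h)$ is the sum of $|\mu_h(T)|$ over all inadmissible $T$ with $|T|\ge2$. The function $h^\circ$ is obtained from $h$ by keeping only the weights of plain sets and singletons.

Let $\mathcal C_0$ be the set of statements $I(u,v|C)$, with $u$ and $v$ single variables, that are satisfied by $K_T$ for all nonempty admissible $T$. These statements are stable, since $\mathcal C_0$ is closed under enlarging $C$.

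**Lemma 6.2.** *If $\delta(h)=0$, then $h$ satisfies $\mathcal C_0$. For every polymatroid $h$, we have $\delta(h)\le2^n\sum_{\sigma\in\mathcal C_0}h(\sigma)$.*

*Proof.* The first claim follows from (1). For the second, let $T$ be inadmissible with $|T|\ge2$. It suffices to find distinct $u,v\in T$ such that $[uv,T]$ contains no admissible set, because then all statements in (2) belong to $\mathcal C_0$.

Take a block on which $T$ has a forbidden intersection $P$, and drop the block index. If $P$ contains $bd$ or $cd$, use that pair. If $P$ is $ab$, $ac$, or $bc$, use $P$. In the remaining cases $P$ is $a$ or $d$, and we use this variable together with any other member of $T$. □

The next lemma describes what an interval can see when it contains no masked set. A polynomial $\phi(w)=\sum_{Z\subseteq[m]}\alpha_Z\prod_{i\in Z}w_i$ is called *multi-affine*. We write $\partial_Y\phi$ for its derivative with respect to all $w_i$, $i\in Y$.

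**Lemma 6.3.** *Suppose that $[J,W]$ contains a plain set but no masked set. Then there is a $w\in\{0,1,2\}^m$ such that, for every multi-affine $\phi$ and every $R\in[J\cap N,W\cap N]$,*
$$\sum\{\alpha_{\beta(T)}\mid T\in[J,W]\text{ plain},\ T\cap N=R\}=\partial_{\beta(J)}\phi(w).$$

*Proof.* The admissible sets of the interval are obtained by independent choices in the core and in each block. The simple patterns of a block are disjoint, so exactly one choice is available in a block that $J$ meets. In any other block, the choices are the empty set and the $w_i$ simple patterns contained in $W$. We have $w_i\le2$, since otherwise $W$ would contain the mask, which would then be a choice as well. Summing over the choices gives the formula. □

### 6.2 The Removal Theorem

A *conditional entropy function* is a set function $h(A)=H(A|V)$, where $V$ is one more finite-valued random variable. It is a convex combination of entropy functions and is therefore almost entropic. Let $\Pi_i$ be the linear map that deletes the weights of all sets containing $a_ib_i$.

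**Lemma 6.4.** *For every conditional entropy function $h$ and every $i$, there is a conditional entropy function $h'$ with $|h'(A)-\Pi_ih(A)|\le4\delta(h)$ for all $A\subseteq S$.*

*Proof.* Drop the block index and write $\delta=\delta(h)$. All mutual informations $I(\cdot\,;\cdot|\cdot)$ in this proof are also conditioned on $V$.

Let $z$ be a copy of $c$ over $(a,b,V)$. This means that $(z,a,b,V)$ is distributed as $(c,a,b,V)$ and that $I(z;S|ab)=0$. Define $h'(A)=H(A|zV)=h(A)-I(z;A)$. We have $\Pi_ih=h-j$, where
$$j(A)=I(a;b)-I(a;b|A)$$
is the total weight of the sets that contain $ab$ and meet $A$. We must show that $|I(z;A)-j(A)|\le4\delta$. We repeatedly use (1) and the following observation: two sums of weights of non-singletons differ by at most $\delta$ if they involve the same admissible sets.

An admissible set that contains two of $a,b,c$ contains all three. Hence $I(z;S|a)=I(c;b|a)\le\delta$ and $I(z;S|b)=I(c;a|b)\le\delta$. For $u\in\{a,b\}$ and all $D,E\subseteq S$, it follows that
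$$I(z;D|E)\le I(u;D|E)+I(z;D|Eu)\le I(u;D|E)+\delta.\tag{3}$$

For the lower bound, (3) with $u=b$ gives
$$I(z;A)\ge I(z;a)-I(z;a|A)\ge I(c;a)-I(a;b|A)-\delta\ge j(A)-2\delta.$$

For the upper bound, we distinguish two cases.

- Suppose $a\in A$. Then $I(z;A)\le I(z;S)=I(c;ab)\le I(a;b)+\delta=j(A)+\delta$.
- Suppose $a\notin A$. Applying (3) with $u=b$ and with $u=a$ gives
$$I(z;A)\le I(z;d)+I(z;A|d)\le I(b;d)+I(a;A|d)+2\delta.$$
No admissible set contains $bd$, so $I(b;d)\le\delta$. The sets counted by $I(a;A|d)$ contain $a$, avoid $d$, and meet $A$, so they are not singletons. The admissible ones among them are those that meet $A$ and intersect the block in its mask. The same admissible sets are counted by $j(A)$. Thus $I(a;A|d)\le j(A)+\delta$, and $I(z;A)\le j(A)+4\delta$. □

The masks can now be removed one block at a time.

**Theorem 6.5.** *For every entropy function $h$, there is a conditional entropy function $h^*$ with*
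$$\|h^*-h^\circ\|\le(1+4\cdot3^n)^m\,\delta(h).$$
*In particular, if $h$ is almost entropic and $\delta(h)=0$, then $h^\circ$ is almost entropic.*

*Proof.* Let $\kappa=4\cdot3^n$ and $h_0=h$. Lemma 6.4 yields conditional entropy functions $h_i$ with $\|h_i-\Pi_ih_{i-1}\|\le\kappa\,\delta(h_{i-1})$. Put $e_i=\|h_i-\Pi_i\cdots\Pi_1h\|$ and $e_0=0$.

The maps $\Pi_i$ increase neither the norm nor the defect. Hence $\delta(h_{i-1})\le\delta(h)+e_{i-1}$, and
$$e_i\le e_{i-1}+\kappa\,(\delta(h)+e_{i-1}).$$
By induction, $e_m+\delta(h)\le(1+\kappa)^m\delta(h)$.

The map $\Pi_m\cdots\Pi_1$ deletes all masked sets, but no plain set and no singleton. So $\|\Pi_m\cdots\Pi_1h-h^\circ\|\le\delta(h)$, and we may take $h^*=h_m$. The last claim follows by applying the bound to a sequence of entropy functions that converges to $h$. □

## 7 Information Inequalities - Incompleteness of Finite Systems

In this section the core is $N=\{x,y\}$. We derive a valid inequality from Theorem 6.5 and then construct an alternating function that violates it.

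### 7.1 A Family of Valid Inequalities

For $Y\subseteq[m]$, consider the $3^{|Y|}$ sets $C$ that consist of all blocks $B_i$ with $i\notin Y$ and exactly one of $a_i,b_i,c_i$ for each $i\in Y$. Let $Q_Y$ be the average of the statements $I(x,y|C)$ over these sets.

Call a set *special* if it is plain and contains $xy$. Let $\nu_h(Z)$ be the total weight of the special sets $T$ with $\beta(T)=Z$. Each $C$ above meets every mask. A plain set $T$ avoids a fraction $(2/3)^{|\beta(T)|}$ of these sets if $\beta(T)\subseteq Y$, and none of them otherwise. Thus (1) gives
$$\Big|\,Q_Y(h)-\sum_{Z\subseteq Y}(2/3)^{|Z|}\nu_h(Z)\Big|\le\delta(h).\tag{4}$$

**Proposition 7.1.** *Let $0\le t\le m$ and $r=m-t$. For a constant $\gamma$ that depends only on $m$, the following inequality is valid:*
$$\sum_{|Y|=r}Q_Y\ \le\ 3^t\,Q_{[m]}+\gamma\Big(\sum_{\sigma\in\mathcal C_0}\sigma+\sum_{|Y|<r}Q_Y\Big).\tag{5}$$

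*Proof.* Let $h$ be an entropy function, and let $\varepsilon\ge0$ be the value of the expression in parentheses. Implicit constants below depend only on $m$. By Lemma 6.2, $\delta(h)=O(\varepsilon)$. Put
$$n_Y=\sum_{Z\subseteq Y}\nu_h(Z)=h^\circ\Big(x,y\,\Big|\bigcup_{i\notin Y}B_i\Big).$$
Conditional entropy functions are polymatroids, so Theorem 6.5 gives $n_Y\ge-O(\varepsilon)$ for every $Y$.

By (4) and induction on $|Z|$, we have $\nu_h(Z)=O(\varepsilon)$ whenever $|Z|<r$. Hence $Q_Y(h)=(2/3)^rn_Y+O(\varepsilon)$ for $|Y|=r$.

Now choose $Y$ at random, including each index independently with probability $2/3$. It contains a given set $Z$ with probability $(2/3)^{|Z|}$. So (4) yields
$$Q_{[m]}(h)=\sum_Y(2/3)^{|Y|}(1/3)^{m-|Y|}\,n_Y+O(\varepsilon)\ \ge\ 3^{-t}\sum_{|Y|=r}Q_Y(h)-O(\varepsilon),$$
where the terms with $|Y|\ne r$ have been dropped. □

### 7.2 Alternating Counter-Models

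**Proposition 7.2.** *Let $k\ge3$ and $0\le t\le m$. There is a $k$-alternating function $f$ on which the left side of (5) equals $\binom mt$ and the right side equals $3^t\binom{t+k-3}{t}$.*

*Proof.* Let $p(j)$ be the coefficient of $s^j$ in the power series $s^r(1-s)^{-(k-2)}$. Then $p(j)=0$ for $j<r$, $p(r)=1$, and $p(m)=\binom{t+k-3}{t}$. The forward differences of $p$ of order $i$ are coefficients of $s^r(1-s)^{-(k-2-i)}$, so they are nonnegative for $0\le i\le k-2$.

Let $\phi$, with coefficients $\alpha_Z$, be the multi-affine polynomial that takes the value $p(j)$ at each point of $\{0,2\}^m$ with $j$ nonzero coordinates. At a point of $\{0,2\}^m$, the derivative $\partial_Y\phi$ equals $2^{-|Y|}$ times a difference of $p$ of order $|Y|$. A multi-affine polynomial attains its minimum over a box at a vertex. Therefore
$$\partial_Y\phi\ge0\ \text{ on }[0,2]^m\qquad\text{whenever }|Y|\le k-2.\tag{6}$$

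We define $f$ by its weights. A special set $T$ has weight $\alpha_{\beta(T)}$. Let $L$ be the sum of the absolute values of these weights. Every other nonempty admissible set has weight $L$, and inadmissible sets have weight $0$.

Consider an interval $[J,W]$ with $1\le|J|\le k$. Its total weight is nonnegative if it contains no special set, and also if it contains an admissible set that is not special. Otherwise it contains a special set and no masked set. Moreover, $xy\subseteq J$, since deleting $x$ or $y$ from a special set leaves an admissible set that is not special. Hence $|\beta(J)|\le k-2$, and the total weight is nonnegative by Lemma 6.3 and (6). So $f$ is $k$-alternating.

Finally, $\delta(f)=0$, so $f$ satisfies $\mathcal C_0$. As $\nu_f(Z)=3^{|Z|}\alpha_Z$, equation (4) gives
$$Q_Y(f)=\sum_{Z\subseteq Y}2^{|Z|}\alpha_Z=p(|Y|).$$
Substituting this into (5) gives the stated values. □

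Combining the two propositions with the Kronecker property gives the main theorem.

**Theorem 7.3.** *Let $k\ge3$, $n\ge6$, and $m=\lfloor(n-2)/4\rfloor$. Suppose that a system whose rules have arity at most $k$ is sound for saturated CI statements and $\lambda$-complete over a set of $n$ variables. Then*
$$\lambda\ \ge\ \frac{(4/3)^m}{\binom{m+k-2}{k-2}}.$$
*For all sufficiently large $n$, this gives $\lambda\ge1.07^n$ if $k$ is fixed and $\lambda\ge1.02^n$ if $k\le n/100$. In particular, no finite system is both complete and sound for saturated CI statements over every $S$.*

*Proof.* A $\lambda$-complete system entails nonnegativity. By Propositions 5.1 and 3.3, every $k$-alternating function is therefore a model.

Apply Propositions 7.1 and 7.2 to $4m+2$ of the variables, and give weight zero to all sets that involve the remaining ones. The function $f$ stays $k$-alternating, so it satisfies (5) with the right side multiplied by $\lambda$. That is,
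$$\binom mt3^{-t}\le\lambda\binom{t+k-3}{k-3}\qquad(0\le t\le m).$$
Summing over $t$ gives $(4/3)^m\le\lambda\binom{m+k-2}{k-2}$.

For the numerical bounds, note that $(4/3)^{1/4}>1.074$. The binomial coefficient is polynomial in $n$ for fixed $k$. For $k\le n/100$ it is at most $(26e+o(1))^{n/100}$, which is below $1.044^n$ for large $n$. □

**Example 7.4.** Take $k=3$, $m=4$, and $t=1$, and multiply $f$ by $16$. This gives a function on 18 variables with the following weights:

- $2$ on each of the 108 special sets that meet three blocks;
- $-3$ on each of the 81 special sets that meet four blocks;
- $459$ on each nonempty admissible set that is not special;
- $0$ on all other sets.

By Proposition 3.3, this function is a polymatroid that satisfies all Ingleton and strong union inequalities. However, $f^\circ(x,y|\emptyset)=216-243<0$. By Theorem 6.5, $f$ is not even almost entropic, which refutes the conjecture of Harremoës [5].

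**Remark 7.5.** Every statement on the left of (5) has the form $I(x,y|C)$, and
$$h(x,S-x|\emptyset)=h(x,C|\emptyset)+h(x,y|C)+h(x,S-xyC\,|\,yC).$$
Adding the first and third terms to both sides turns (5) into an equivalent inequality with the single consequent $I(x,S-x|\emptyset)$. So the incompleteness already affects approximate implications. The exponential factor is not claimed for this form.

**Remark 7.6.** Non-Shannon inequalities are usually proved by adjoining copies or common informations and then using the polymatroid inequalities. A $k$-alternating function admits either step, and the extension is $(k-1)$-alternating.

- To adjoin a common information $z$ of $A$ and $B$, add $z$ to every set that meets both. Such a set contains $z$ if it meets $A$ and $B$. It avoids $z$ if it avoids $A$, or if it meets $A$ and avoids $B$.
- To copy $S-D$ over $D$, let $T'$ be the duplicate of $T-D$. Move the weight of $T$ to $TT'$ if $T$ meets $D$. Otherwise, give this weight to both $T$ and $T'$.

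In both cases, the weight of a new interval is a sum of expressions covered by Lemma 3.2, each with at most one additional set to be met. Hence the function of Proposition 7.2 with $t=1$ and $k=q+2$ remains a polymatroid after $q\ge1$ steps. It violates (5) if $m>3q$. For $m\ge4$, every such proof of (5) with $t=1$ therefore needs at least $m/3$ steps. The proof above uses $m$ copies.

## 8 Universality of Alternating Functions

Masks can hide an arbitrary polymatroid. To show this, we need entropy functions whose restriction to the core has weight only on singletons, but which are strongly alternating on intervals without masked sets.

The *parts* of a plain set $T$ are its core variables and its nonempty intersections with blocks. For a nonempty plain $T$ and a simple pattern $P$ of a block that $T$ avoids, define
$$G_{T,P}=K_T-K_{TP}+\sum_{E\text{ a part of }T}K_{EP}.$$

**Lemma 8.1.** *Each $G_{T,P}$ is an entropy function. All its nonzero weights lie on plain sets, and its restriction to $N$ has nonzero weights only on singletons.*

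*Proof.* Assign independent fair bits $\xi_1,\dots,\xi_q$ to the parts of $T$. Assign $(\xi_1+\xi_2,\dots,\xi_1+\xi_q)$ modulo $2$ to the variables in $P$, and let all other variables be constant.

Suppose that $A$ meets $j$ parts. Its entropy is $j$ if it avoids $P$, and $q-1+\min(j,1)$ otherwise. These are the values of $G_{T,P}$. The sets $T$, $TP$, and $EP$ are plain. On subsets of $N$, the first two terms cancel, and each $EP$ contains at most one core variable. □

We use one further result. Deleting the weights of the singletons from an almost entropic function leaves an almost entropic function (Matúš and Csirmaz [14]).

**Theorem 8.2.** *Let $k\ge2$, and let $g$ be a polymatroid on $N$. There is an explicit $k$-alternating polymatroid $f$ on $|N|+16k$ variables that is almost entropic if and only if $g$ is. If $g$ is integer-valued, then so is $f$.*

*Proof.* Take core $N$ and $m=4k$ blocks. Regard $g$ as a function on $S$ with the same weights. Let $G$ be the sum of all the functions $G_{T,P}$, and define
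$$f_0=g+\|g\|\,G,\qquad f=f_0+\|f_0\|\sum_{T\text{ masked}}K_T.$$

We first check that $f$ is $k$-alternating. A nonempty plain set $T$ receives weight $3(m-|\beta(T)|)$ from the first terms of the summands of $G$, and it loses at most $|\beta(T)|$ through the second terms. Hence $\mu_G(T)\ge\alpha_{\beta(T)}$, where $\alpha_Z=3m-4|Z|$. These are the coefficients of
$$\phi(w)=\sum_{i=1}^m(3-w_i)\prod_{l\ne i}(1+w_l).$$
For $w\in[0,2]^m$ and $|Y|\le k$,
$$\partial_Y\phi(w)=\Big(\sum_{i\notin Y}\frac{3-w_i}{1+w_i}-|Y|\Big)\prod_{l\notin Y}(1+w_l)\ \ge\ \frac{m-4|Y|}{3}\ \ge\ 0.$$

Consider $[J,W]$ with $1\le|J|\le k$. Its total weight under $f$ is nonnegative if it contains a masked set or contains no admissible set. Otherwise Lemma 6.3 applies. The weight under $G$ is then nonnegative, and it is at least $m/3\ge1$ if $\beta(J)=\emptyset$. The weight under $g$ is zero if $\beta(J)\ne\emptyset$, and it is always at least $-\|g\|$. So the total is nonnegative.

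If $g$ is almost entropic, then $f$ is a nonnegative combination of almost entropic functions and is almost entropic.

Conversely, suppose that $f$ is almost entropic. Since $\delta(f)=0$, Theorem 6.5 shows that $f^\circ=f_0$ is almost entropic, and so is its restriction to $N$. By Lemma 8.1, this restriction differs from $g$ only in the weights of singletons. Delete those weights, using [14]. The singleton weights of the polymatroid $g$ are nonnegative, and adding them back shows that $g$ is almost entropic.

Integrality is preserved because an integer-valued function has integer weights. □

Yashfe [19] proved that no algorithm decides whether a given integer-valued set function is almost entropic. Being a polymatroid is decidable, so Theorem 8.2 has the following consequence.

**Corollary 8.3.** *For every fixed $k\ge2$, it is undecidable whether a given integer-valued $k$-alternating polymatroid is almost entropic.*

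For $k\ge3$, the CI structure of such a polymatroid is always that of a distribution, by the proof of Theorem 4.1. The undecidability thus lies entirely in the numerical values.

## 9 Conclusion and Future Work

For CI implication, the lattice approach yields a finite system that is complete and sound for saturated statements. For information inequalities, a finite system of linear rules with this soundness property can be complete up to a factor $2^{O(n)}$, and an exponential loss is unavoidable.

Several questions remain. The best base of the exponential lies between $1.07$ and $3$ and has not been determined. Example 7.4 is unlikely to be the smallest counterexample to Harremoës's conjecture. It is open whether the loss is exponential for inequalities with a single consequent. Finally, the finite complete system of Remark 5.2 forces linear equations between information quantities. We do not know whether every finite complete system must do so, or whether one can have a full-dimensional class of models by giving up soundness for saturated statements. The self-adhesivity operator of Matúš [15], whose iterations correspond to the copy steps of Remark 7.6, may be a useful tool for that question.
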